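# On the cost of the uniform norm in the approximation of bandlimited functions by deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known size bounds for deep ReLU networks approximating bandlimited functions are much larger in the $L_\infty$ sense than in the MSE (mean square error) sense. In this note, we show that the loss is real. On $[-1,1]^d$ with bandwidth $M\ge1$, uniform accuracy $\epsilon$ costs $(d\log(dM))^2/\epsilon^2$ bits, up to universal constants and down to exponentially small $\epsilon$, whereas $O(d\log(dM)/\epsilon^2)$ bits suffice in the MSE sense. We obtain the exact order for narrower bands and for the $\ell_1$ ball as well. On the high-dimensional $\ell_1$ ball, the number of nodes must moreover grow quadratically with the bandwidth, at any depth. The main tool is a separation lemma for bandlimited functions.

**Keywords:** bandlimited functions; deep ReLU networks; metric entropy; Sidon sets; approximation complexity

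**Mathematics Subject Classification:** 41A30, 41A46, 41A63

## 1. Introduction

Since the work of Barron [2], functions with an integrable Fourier transform have been a standard example on which neural networks avoid the curse of dimensionality. Let $\mathcal B$ be the class of real-valued functions

$$f(x)=\int_{[-M,M]^d}\hat f(w)e^{2\pi \mathrm i w\cdot x}dw,\qquad \int_{[-M,M]^d}|\hat f(w)|dw\le1,$$

on a bounded set $D\subset\mathbb R^d$, and put

$$C_D:=\sup_{x\in D}|x|_1,\qquad R:=2\pi C_DM.$$

Up to logarithms of $R$ and $1/\epsilon$, deep ReLU networks approximate this class with $\epsilon^{-2}$ nodes in the MSE sense [7, 15]. Chen and Liu [6] obtained $d\epsilon^{-2}$ nodes in the $L_\infty$ sense by a frequency decomposition. Every frequency takes $d$ weights, so their networks have about $d^2\epsilon^{-2}$ weights, against $d\epsilon^{-2}$ in the MSE case. We ask whether this is a defect of the method or a cost that every network must pay. We show that the quadratic growth is present in the metric entropy of $\mathcal B$, whose exact order we determine.

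Upper bounds for uniform approximation by sparse trigonometric sums can also be found in [8, 14, 19]. Maurey's method [16] turns such estimates into entropy bounds containing a product of two logarithms, as in [17]. On the other side, Klusowski and Barron [11] constructed packings of sums of sinusoids in $L_2$, where the second factor is absent. At a fixed accuracy, a lower bound of order $d^2$ can be read off from the indicators of subspaces of $\mathbb F_2^d$, the family used in [4]. Bit complexity of spectral Barron classes in $L_2$ is studied in [13]. We know of no earlier lower bound that gives both factors together with $\epsilon^{-2}$.

We write $c,C$ for positive universal constants, and $\lesssim,\asymp$ for relations that hold up to such constants. After rescaling $x$, we may assume that the exponentials are $e_w(x):=e^{\mathrm iw\cdot x}$ with $w\in[-1,1]^d$, and that $C_D=R$. We consider two domains, with the following parameters.

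| | the cube $[-R/d,R/d]^d$ | the $\ell_1$ ball of radius $R$ |
|---|---|---|
| $\Phi$ | $d\log(1+R^2/d)$ | $\log\binom{d+\lceil R^2\rceil}{d}$ |
| $\Lambda$ | $d\log(2+R^2/d)$ | $d\log R$ |
| $\Psi$ | $d\log(1+R/d)$ | $\log\binom{d+\lceil R\rceil}{d}$ |
| Euclidean radius $\varrho$ | $R/\sqrt d$ | $R$ |
| frequency norm $\lVert w\rVert$ | $\lvert w\rvert_2/\sqrt d$ | $\lvert w\rvert_\infty$ |

These are the two extreme cases. Every set with $C_D=R$ lies in the $\ell_1$ ball. If it is compact, convex, and invariant under permutations and sign changes of the coordinates, it contains the cube.

Put $\langle w\rangle:=1+\|w\|$, and let $\psi(t):=\pi^{-1}\operatorname{dist}(t,2\pi\mathbb Z)$ be the triangle wave. The first lemma refines the decomposition of [6]: it uses fewer frequencies and places them on a lattice independent of $\epsilon$.

**Lemma 1.1.** *Let $D$ be the cube or the $\ell_1$ ball, $R\ge\pi$ and $0<\epsilon<1/2$. There are $\delta\asymp1/(1+\varrho)$ and $n\lesssim\Phi/\epsilon^2$ with the following property. For every $f\in\mathcal B$ there exist $k_j\in\delta\mathbb Z^d$, $\eta_j\in\{0,\pm1\}$ and $\theta_j\in[0,2\pi]\cap\frac{\epsilon}{200}\mathbb Z$ satisfying*

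$$\sum_{j=1}^n\langle k_j\rangle\le6n,\qquad \max_j\langle k_j\rangle\le512/\epsilon,$$

*such that*

$$\sup_{x\in D}\Big|f(x)-\frac{128}{n}\sum_{j=1}^n\frac{\eta_j}{\langle k_j\rangle}\psi(k_j\cdot x+\theta_j)\Big|\le\epsilon. \tag{1.1}$$

*For the error in $L_2(\mu)$, where $\mu$ is any probability measure on $D$, one can take $n\lesssim1/\epsilon^2$.*

The separation lemma, which is our main result, shows that this description cannot be shortened.

**Lemma 1.2.** *There is a universal $c_0>0$ such that the following holds. Let $D$ be the cube or the $\ell_1$ ball, and suppose that*

$$d\ge3,\qquad R\ge1/c_0,\qquad e^{-c_0\Psi}\le\epsilon\le c_0. \tag{1.2}$$

*Then $\mathcal B$ contains at least $\exp(c\Phi\Lambda/\epsilon^2)$ functions whose mutual uniform distances on $D$ are at least $3\epsilon$.*

As in [6], a node of a feedforward network applies the activation function to an affine combination of the inputs and of nodes in earlier layers. We count the affine output as a node and the biases as weights. The two lemmas give the following theorem.

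**Theorem 1.3.** *Let $D$ be the cube or the $\ell_1$ ball, and assume (1.2). The logarithm $H(\epsilon)$ of the least cardinality of a uniform $\epsilon$-net for $\mathcal B$ on $D$ satisfies*

$$H(\epsilon)\asymp\Phi\Lambda/\epsilon^2. \tag{1.3}$$

*This number of bits is attained by a net of ReLU networks with $O(\log(R/\epsilon))$ layers, $O(\epsilon^{-2}\Phi\log R)$ nodes and $O(\epsilon^{-2}\Phi(d+\log R))$ nonzero weights. For the error in $L_2(\mu)$, the factor $\Phi$ can be deleted from all the upper bounds.*

When $R\ge d^{2/3}$, both domains give $H(\epsilon)\asymp(d\log R)^2/\epsilon^2$. This is then the order on every intermediate set, in the range (1.2) for the cube. In the original variables we obtain the following consequence.

**Corollary 1.4.** *Let $D=[-1,1]^d$, $d\ge3$, $M\ge1$ and $(1+M)^{-c_0d}\le\epsilon\le c_0$. Suppose that every $f\in\mathcal B$ is uniformly $\epsilon$-approximated by a ReLU network with at most $L$ layers and at most $W$ nonzero weights, all bounded in modulus by $B\ge2$. Then*

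$$WL\log(dWB/\epsilon)\ge c\,d^2\log^2(dM)/\epsilon^2.$$

Thus, for polylogarithmic depth and polynomially bounded weights, the optimal number of weights is $d^2/\epsilon^2$ up to logarithms. For nodes we have a lower bound that needs no restriction on the network.

**Theorem 1.5.** *Let $D$ be the $\ell_1$ ball, $R\ge\pi$ and $0<\epsilon\le c_0$. Every $f\in\mathcal B$ is uniformly $\epsilon$-approximated by a ReLU network with $O(\epsilon^{-2}\Phi\log R)$ nodes. For some $f\in\mathcal B$, every network of this accuracy has at least*

$$c\,\frac{R^2}{\epsilon^2}\log\Big(1+\frac{\epsilon^2d}{R^2}\Big) \tag{1.4}$$

*nodes, whatever its depth, weights and activation function.*

For $d\ge R^2/\epsilon^4$, the optimal number of nodes is therefore $\epsilon^{-2}R^2\log(d/R^2)$, up to a factor $O(\log R)$. In the MSE sense, $O(\epsilon^{-2}\log R)$ nodes suffice.

## 2. Proof of Lemma 1.1

We denote the standard unit vectors by $\mathbf e_i$. We shall often use

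$$\log\binom{a+b}{a}\asymp a\log(1+b/a),\qquad 1\le a\le b. \tag{2.1}$$

For both domains and $R\ge\pi$, we have $\Lambda\asymp d\log(2+\varrho)$, $\Psi\lesssim\Lambda$ and $\Phi\lesssim\Psi^2$.

Two lemmas are needed. The local width estimate in the first follows an argument of Bellec [3].

**Lemma 2.1.** *Let $\|u_j\|\le1$, let $\psi_j:\mathbb R\to[-1,1]$ be $1$-Lipschitz, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Then $G_x:=\sum_{j=1}^n g_j\psi_j(u_j\cdot x)$ satisfies $\mathbb E\sup_{x\in D}|G_x|\lesssim\sqrt{n\Phi}$.*

*Proof.* Put $Ux:=n^{-1/2}(u_j\cdot x)_{j\le n}$. For $x_0\in D'\subset D$, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_{x\in D'}|G_x|\le\sqrt n+2\sqrt n\,\mathbb E\sup_{x\in D'}g\cdot U(x-x_0). \tag{2.2}$$

For the cube with $R^2<d$, take $D'=D$ and $x_0=0$. The right side is at most $\sqrt n+2\varrho\sqrt{nd}=\sqrt n(1+2R)$, as required.

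In the other cases there is a set $\mathcal N$, with $\log|\mathcal N|\lesssim\Phi$, such that each $v\in2D$ has a random rounding $\tilde v\in\mathcal N$ satisfying

$$\mathbb E\tilde v=v,\qquad \mathbb E|U(\tilde v-v)|_2^2\le1. \tag{2.3}$$

For the cube, round the coordinates independently and without bias to adjacent points of $d^{-1/2}\mathbb Z$. Since $\|U\|_{HS}^2\le d$, this gives (2.3) with $|\mathcal N|\le(4\varrho+3)^d$. For the $\ell_1$ ball, write $v$ as the mean of a random element of $\{0,\pm2R\mathbf e_i\}$ and average $s=\lceil4R^2\rceil$ independent copies. Since $|U\mathbf e_i|_2\le1$, this gives (2.3) with $|\mathcal N|\le\binom{2d+s}{s}$.

By (2.3), $D$ splits into at most $|\mathcal N|$ cells whose images under $U$ have diameter at most $2$. If $v$ is the difference of two points of a cell, then $\mathbb E|U\tilde v|_2\le3$, and hence

$$g\cdot Uv=\mathbb E_{\tilde v}\,g\cdot U\tilde v\le3\max_{z\in\mathcal N,\,Uz\ne0}\frac{|g\cdot Uz|}{|Uz|_2}.$$

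Thus (2.2) is $O(\sqrt{n\Phi})$ on each cell. The supremum over a cell is a $\sqrt n$-Lipschitz function of $g$. By Gaussian concentration, taking the maximum over all cells adds at most $\sqrt{2n\log|\mathcal N|}$. □

**Lemma 2.2.** *Let $\delta=c/(1+\varrho)$ with $c$ sufficiently small. Every $f\in\mathcal B$ has on $D$ an expansion*

$$f=\sum_{k\in\delta\mathbb Z^d}a_ke_k,\qquad \sum_k|a_k|\langle k\rangle^2\le32.$$

*Proof.* If $F=\int e_w\,d\nu(w)$ on $D$, call $\int\langle w\rangle^2d|\nu|$ the *cost* of this representation. Costs are submultiplicative under products, because $\langle w+w'\rangle\le\langle w\rangle\langle w'\rangle$. On $[-1,1]$, the functions $t$ and $t^2$ agree with Fourier transforms of Schwartz functions. Hence, if $|v\cdot x|\le A$ on $D$ and $r\in\{1,2\}$, then $(v\cdot x)^r$ has a representation of cost at most

$$CA^r(1+\|v\|/A)^2. \tag{2.4}$$

For $w\in\mathbb R^d$, let $w+\Delta$ be obtained by rounding its coordinates independently and without bias to adjacent points of $\delta\mathbb Z$. We claim that $\mathbb Ee_{w+\Delta}-e_w$ has a representation of cost at most $\langle w\rangle^2/2$. Note that $|w'-w|_\infty\le\delta$ implies $\langle w'\rangle\le2\langle w\rangle$.

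On the $\ell_1$ ball, write

$$e_{w+\Delta}-e_w=\mathrm i(\Delta\cdot x)\int_0^1e_{w+t\Delta}\,dt.$$

By (2.4) with $A=\delta R$, the cost is at most $C\delta R\langle w\rangle^2$.

On the cube, let $w^{(i)}$ be $w$ with its first $i$ coordinates rounded. Taylor's formula and $\mathbb E\Delta_i=0$ give

$$\mathbb Ee_{w+\Delta}-e_w=-\sum_{i=1}^dx_i^2\,\mathbb E\int_0^1(1-t)\Delta_i^2\,e_{w^{(i-1)}+t\Delta_i\mathbf e_i}\,dt.$$

By (2.4) with $A=R/d$, the function $x_i^2$ costs at most $C(1+\varrho)^2/d$. The total is at most $C\delta^2(1+\varrho)^2\langle w\rangle^2$. This proves the claim in both cases.

These representations depend measurably on $w$. Integrating them, we write any function of cost $K$ as a lattice series of cost at most $4K$ plus a remainder of cost at most $K/2$. Start with $f$, for which $K\le4$, and iterate. The remainders tend to zero uniformly, and the lattice costs sum to at most $32$. □

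*Proof of Lemma 1.1.* The Fourier series of $\psi$ gives

$$\cos t=-\frac\pi4\int_0^{2\pi}\psi(t+\theta)\cos\theta\,d\theta.$$

Taking real parts in Lemma 2.2, we obtain $f(x)=\int\psi(k\cdot x+\theta)\,d\nu(k,\theta)$, where $\nu$ is a signed measure on $\delta\mathbb Z^d\times[0,2\pi]$ and $\int\langle k\rangle^2d|\nu|\le32\pi<128$.

Draw $(k,\theta)$ from $\langle k\rangle\,d|\nu|/128$, and let $\eta$ be the sign of $\nu$ there. With the remaining probability, put $k=0$ and $\theta=\eta=0$. Then

$$f(x)=128\,\mathbb E\frac{\eta}{\langle k\rangle}\psi(k\cdot x+\theta),\qquad \mathbb E\langle k\rangle\le2.$$

Take $n$ independent samples. Apply symmetrization and then Lemma 2.1, with

$$u_j=k_j/\langle k_j\rangle,\qquad \psi_j(t)=\eta_j\psi(\langle k_j\rangle t+\theta_j)/\langle k_j\rangle.$$

The expected uniform error of the sample mean is $O(\sqrt{\Phi/n})$. Its expected $L_2(\mu)$ error is $O(n^{-1/2})$, since the terms are bounded. For the stated $n$, Markov's inequality provides a sample with error at most $\epsilon/2$ and $\sum\langle k_j\rangle\le6n$.

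Finally, set $k_j=0$ and $\eta_j=0$ whenever $\langle k_j\rangle>512/\epsilon$, and round the phases down to multiples of $\epsilon/200$. Each operation adds at most $\epsilon/4$ to the error. □

## 3. Proof of Lemma 1.2

We divide the variables into three groups. On the first two, we construct about $\Phi/\epsilon^2$ sinusoids whose linear combinations have uniform norm at least a multiple of $\epsilon$ times the $\ell_1$ norm of the coefficients. Each is then multiplied by a sinusoid in the third group, which carries about $\Lambda$ bits. Throughout, $c_0$ is chosen last.

We need two known results. Here $\xi_j$ are independent random signs.

**Lemma 3.1.** *([20, Section 6.4]) If $T\subset[-1,1]^n$ is finite and its points have mutual Euclidean distances at least $a$, then*

$$\mathbb E\max_{t\in T}\sum_j\xi_jt_j\ge c\min\{a\sqrt{\log|T|},\,a^2\}.$$

**Lemma 3.2.** *([18]) If $F\subset\{\pm1\}^J$ and $|F|\ge2^{|J|-1}$, then $F$ projects onto $\{\pm1\}^I$ for some $I\subset J$ with $|I|\ge(|J|-1)/2$.*

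By a *code* of length $h$ over $q\ge16$ letters, we mean a set of at least $q^{h/4}$ words with mutual Hamming distances at least $h/2$. Greedy selection gives one, since each word excludes at most $2^hq^{h/2}$ words. We also use

$$\Big|\prod_i\frac{\sin z_i}{z_i}\Big|\le(1+|z|_2^2/3)^{-1/2}<\frac78\qquad\text{for }|z|_2\ge1, \tag{3.1}$$

which follows from $1/\sin^2t\ge1/t^2+1/3$.

Put $b:=\lfloor d/3\rfloor\ge d/5$. Let $E=[-R/d,R/d]^b$ for the cube, and $E=\{y\in\mathbb R^b:|y|_1\le R/3\}$ for the $\ell_1$ ball. In both cases $E\times E\times E\times\{0\}\subset D$.

**Lemma 3.3.** *For sufficiently large $R$, there are finite sets $X,Y\subset E$ and symmetric random vectors $t,w\in[-1,1]^b$ such that:*

*(i) $\log|X|\gtrsim\Psi$, and $t\cdot(x-x')$ is uniform modulo $2\pi$ for distinct $x,x'\in X$;*

*(ii) $\log|Y|\asymp\Phi$, and $\mathbb E\cos(w\cdot(y-y'))\le7/8$ for distinct $y,y'\in Y$.*

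*Proof.* We may discard points of $Y$, so only lower bounds on the cardinalities are needed.

Consider the cube. Given $1\le h\le b$, choose $h$ disjoint blocks of $\lfloor b/h\rfloor$ coordinates. The block sums of points of $E$ fill $[-A,A]^h$, where $A\ge R/(10h)$. We use random frequencies that vanish off the blocks and take independent values, uniform in $[-1,1]$, on the different blocks.

For (i), take $h=\min\{b,\lfloor R/40\rfloor\}$, so that $A>\pi$. Choose one point for each vector of block sums in $\pi\mathbb Z^h\cap[-A,A]^h$. The uniformity condition holds, and $\log|X|\ge h\log(1+A/\pi)\gtrsim\Psi$.

For (ii), take $h=\min\{b,\lfloor10^{-5}R^2\rfloor\}$. The interval $[-A,A]$ contains $q\ge R/(8\sqrt h)\ge16$ points with spacing $\sqrt{2/h}$. Let the block sums run through a code over these letters. Their mutual distances are at least $1$, so (3.1) applies, and $h\log q\gtrsim\Phi$.

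Now consider the $\ell_1$ ball. For (i), take $t$ uniform in $[-1,1]^b$ and $X=\pi\mathbb Z^b\cap E$. Then $|X|\ge\binom{b+\lfloor R/10\rfloor}{b}$, which suffices by (2.1).

If $d<10R^2$, the two values of $\Phi$ are comparable, and the construction for the cube proves (ii). Otherwise, choose $h=\lfloor R^2/9\rfloor$ groups of $q=\lfloor b/h\rfloor\ge16$ coordinates. Represent each word of a code by the point with one entry $h^{-1/2}$ in each group, in the position specified by the word. These points lie in $E$ and have mutual distances at least $1$. Take $w$ uniform in $[-1,1]^b$, and use (3.1) and $h\log q\gtrsim\Phi$. □

The next lemma produces a Sidon set. The use of Lemma 3.2 to extract an $\ell_1$ system is classical; see [10]. Here the averaging over $X$ lets us keep a fixed proportion of the system, however small $\lambda$ is.

**Lemma 3.4.** *Let $C_1$ be a sufficiently large universal constant. Suppose that $n\ge C_1\log|Y|$ and $|X|\ge C_1n^2$, and put $\lambda:=\sqrt{\log|Y|/n}$. There are $l\ge cn$ functions*

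$$s_j(x,y)=\cos(t_j\cdot x+w_j\cdot y+\theta_j),\qquad t_j,w_j\in[-1,1]^b,$$

*such that, for every $a\in\mathbb R^l$,*

$$\max_{X\times Y}\Big|\sum_{j=1}^la_js_j\Big|\ge c\lambda\sum_{j=1}^l|a_j|. \tag{3.2}$$

*Proof.* Draw independent copies $w_1,\dots,w_n$ of $w$, and put $\phi(y):=(e^{\mathrm iw_j\cdot y})_{j\le n}$. For $y\ne y'$, each $|\phi_j(y)-\phi_j(y')|^2$ lies in $[0,4]$ and has mean at least $1/4$. By Hoeffding's inequality, their sum is below $n/8$ with probability at most $e^{-n/512}$. We can therefore fix the $w_j$ so that the vectors $\phi(y)$, $y\in Y$, have mutual distances at least $\sqrt{n/8}$.

Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on the unit circle. Let $y(\zeta)\in Y$ maximize $\Re\sum_j\zeta_j\phi_j(y)$, with ties broken in a fixed order, and set

$$\mu_j:=\mathbb E\,\Re\big(\zeta_j\phi_j(y(\zeta))\big).$$

Given the signs $\xi_j,\xi_j'$ of its real and imaginary parts, $\zeta_j$ has mean $\frac2\pi(\xi_j+\mathrm i\xi'_j)$. Jensen's inequality and Lemma 3.1 in $\mathbb R^{2n}$ thus yield

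$$\sum_j\mu_j\ge c_1\lambda n$$

with $c_1$ universal. On the other hand, the subgaussian maximal inequality gives

$$|\mu|_2^2\le\mathbb E\max_{y\in Y}\sum_j\mu_j\Re(\zeta_j\phi_j(y))\le|\mu|_2\sqrt{2\log|Y|},$$

so $|\mu|_2^2\le2\lambda^2n$. Let $J:=\{j:\mu_j\ge c_1\lambda/2\}$. Since $\sum_{j\in J}\mu_j\ge c_1\lambda n/2$, the Cauchy–Schwarz inequality implies $|J|\ge c_1^2n/8$.

Next, draw independent copies $t_j$ of $t$ and independent uniform phases $\theta_j$. For $\xi\in\{\pm1\}^n$ and $x\in X$, put

$$\zeta^{\xi,x}:=\big(\xi_je^{\mathrm i(t_j\cdot x+\theta_j)}\big)_{j\le n}.$$

For fixed $\xi$, each of these vectors has the law of $\zeta$, and they are pairwise independent by Lemma 3.3(i). Consequently,

$$Z_j(\xi):=\frac1{|X|}\sum_{x\in X}\xi_js_j\big(x,y(\zeta^{\xi,x})\big)=\frac1{|X|}\sum_{x\in X}\Re\big(\zeta_j^{\xi,x}\phi_j(y(\zeta^{\xi,x}))\big)$$

has mean $\mu_j$ and variance at most $1/|X|$.

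Call $\xi$ *good* if $Z_j(\xi)\ge c_1\lambda/4$ for all $j\in J$. By Chebyshev's inequality, a given $\xi$ fails to be good with probability at most

$$\frac{16n}{c_1^2\lambda^2|X|}\le\frac12.$$

Fix $t_j,\theta_j$ so that at least half of all sign vectors are good. Their restrictions to $J$ fill at least half of $\{\pm1\}^J$. By Lemma 3.2, they realize every sign pattern on some $I\subset J$ with $|I|\ge cn$.

Given $a\in\mathbb R^I$, choose a good $\xi$ with $a_j=\xi_j|a_j|$ on $I$. Then

$$\frac1{|X|}\sum_{x\in X}\sum_{j\in I}a_js_j\big(x,y(\zeta^{\xi,x})\big)=\sum_{j\in I}|a_j|Z_j(\xi)\ge\frac{c_1\lambda}4\sum_{j\in I}|a_j|.$$

Relabelling $I$ proves (3.2). □

*Proof of Lemma 1.2.* A finite average of functions $\cos(w\cdot x+\theta)$ with $w\in[-1,1]^d$ is a uniform limit on $D$ of members of $\mathcal B$: spread each frequency over a small cube inside the band. It is enough to find the required number of such averages at mutual distances at least $4\epsilon$. Let $C_2$ be a large constant, to be fixed in Case 2.

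*Case 1: the $\ell_1$ ball, or the cube with $d\le C_2R^2$.* We first find a symmetric random point $z\in E$ and a set $\mathcal V\subset[-1,1]^b$, with $|\mathcal V|\ge16$ and $\log|\mathcal V|\gtrsim\Lambda$, such that

$$\mathbb E\cos((v-v')\cdot z)\le15/16\qquad(v,v'\in\mathcal V,\ v\ne v'). \tag{3.3}$$

For the cube, take $z=(R/d)w$ and $\mathcal V=(d/R)Y$ from Lemma 3.3; here $\Phi\asymp\Lambda$. For the $\ell_1$ ball, take $z=\tau\mathbf e_i$, with $i$ and $\tau$ independent and uniform in $\{1,\dots,b\}$ and $[-R/3,R/3]$. Let $\mathcal V$ be a code of length $b$ over the alphabet $\frac3R\mathbb Z\cap[-1,1]$. Then (3.1), applied in each coordinate where $v$ and $v'$ differ, gives (3.3).

Put $h_v(z):=\cos(v\cdot z+\pi/4)$. By symmetry of $z$,

$$\mathbb E(h_v-h_{v'})^2=1-\mathbb E\cos((v-v')\cdot z)\ge1/16.$$

Hence $\mathbb E|h_v-h_{v'}|\ge1/32$ for distinct $v,v'\in\mathcal V$.

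Apply Lemma 3.4 with $n=\lfloor c_2\epsilon^{-2}\log|Y|\rfloor$, where $c_2$ is a small constant. Its first hypothesis holds because $\epsilon\le c_0$. Its second holds because

$$\log n\le2c_0\Psi+\log(C\Psi^2),\qquad \log|X|\ge c\Psi,$$

and (1.2) forces $\Psi\ge1/c_0$.

For each word $\mathbf v=(v_1,\dots,v_l)$ of a code over the alphabet $\mathcal V$, define

$$f_{\mathbf v}(x,y,z):=\frac1l\sum_{j=1}^ls_j(x,y)h_{v_j}(z).$$

This is an average of sinusoids with frequencies in $[-1,1]^d$. Applying (3.2) for each $z$ and then averaging over $z$, we get

$$\sup_D|f_{\mathbf v}-f_{\mathbf v'}|\ge\frac{c\lambda}l\sum_{j=1}^l\mathbb E|h_{v_j}-h_{v'_j}|\ge\frac{c\lambda}{64}\ge4\epsilon$$

when $c_2$ is small enough. There are at least $|\mathcal V|^{l/4}\ge\exp(c\Phi\Lambda/\epsilon^2)$ words.

*Case 2: the cube with $d>C_2R^2$.* Now $\Phi\Lambda\asymp R^2d$. Let $n=2^h$ be the largest power of two not exceeding $(R/(200\epsilon))^2$. Since $\Psi\le R$, (1.2) gives $h\le\min\{b,R/40\}$.

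Use $h$ blocks as in Lemma 3.3. Choose $x_1,\dots,x_n\in E$ whose block sums run through $\{0,\pi\}^h$, and frequencies $t_1,\dots,t_n$ whose block values run through $\{0,1\}^h$. Then $S:=(\cos(t_j\cdot x_i))_{i,j}$ is a Hadamard matrix. For $V\in[-1,1]^{n\times b}$ with rows $v_j$, put

$$f_V(x,z):=\frac1n\sum_{j=1}^n\cos(t_j\cdot x)\sin(v_j\cdot z).$$

At the vertices $z$ of $E$, write

$$f_V(x_i,z)=\frac1n(SVz)_i+r_V(i,z),\qquad r_V(i,z):=\frac1n\sum_jS_{ij}\big(\sin(v_j\cdot z)-v_j\cdot z\big).$$

If $V$ is uniformly distributed, the summands of $r_V$ are independent and centered. Since $|\sin u-u|\le u^2$, their subexponential norms are at most $C|z|_2^2\le CR^2/d$. Bernstein's inequality and a union bound over the $2^b$ vertices give

$$\mathbb E\max_z|r_V(i,z)|\le C\frac{R^2}d\Big(\sqrt{\frac dn}+\frac dn\Big)=C\frac R{\sqrt n}\Big(\frac R{\sqrt d}+\frac R{\sqrt n}\Big)\le\frac R{300\sqrt n},$$

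for $C_2$ large and $c_0$ small. By Markov's inequality, the matrices satisfying

$$\frac1n\sum_i\max_z|r_V(i,z)|\le\frac R{150\sqrt n} \tag{3.4}$$

have volume at least $2^{nb-1}$.

Let $|\cdot|_1$ also denote the entrywise $\ell_1$ norm. Since $n^{-1/2}S$ is orthogonal, the set $\{\Delta:|n^{-1/2}S\Delta|_1\le nb/6\}$ has volume

$$(nb/3)^{nb}/(nb)!\le(e/3)^{nb}<1.$$

Greedy selection therefore gives $2^{nb-1}$ matrices satisfying (3.4), any two of which obey $|S(V-V')|_1>n^{3/2}b/6$. Maximizing over $z$ and averaging over $i$, we obtain

$$\sup_D|f_V-f_{V'}|\ge\frac R{dn^2}|S(V-V')|_1-\frac{2R}{150\sqrt n}\ge\frac R{50\sqrt n}\ge4\epsilon.$$

Since $nb\asymp R^2d/\epsilon^2$, the lemma follows. □

## 4. Proofs of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* The lower bound is Lemma 1.2.

For the upper bound, note that $|k|_1\le d\|k\|$. The $nd$ integer entries of the vectors $k_j/\delta$ in (1.1) thus have mean absolute value at most $6/\delta$. By concavity of the logarithm, their self-delimiting binary expansions have total length $O(nd\log(2+1/\delta))=O(n\Lambda)$. The signs and phases take $O(n\log(1/\epsilon))$ bits, which is $O(n\Lambda)$ by (1.2). This proves (1.3).

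We realize (1.1) by the folding construction of Telgarsky [21]. For $|t|\le2^s\pi$, put

$$t_0=|t|,\qquad t_r=|t_{r-1}-2^{s-r}\pi|\quad(1\le r\le s).$$

Then $\psi(t)=1-t_s/\pi$, and each absolute value takes two ReLU nodes. On $D$ we have $|k_j\cdot x+\theta_j|\le R\langle k_j\rangle+2\pi$. The $j$th term therefore needs $O(\log(R\langle k_j\rangle))$ layers and nodes, and $O(d+\log(R\langle k_j\rangle))$ weights. The bounds on $\langle k_j\rangle$ and concavity give $O(\log(R/\epsilon))$ layers, $O(n\log R)$ nodes and $O(n(d+\log R))$ weights in total. The $L_2(\mu)$ statement follows from the last sentence of Lemma 1.1. □

For $D=[-1,1]^d$ and $M\ge1$, the weights of these networks, in the original variables, are $O(dM/\epsilon)$.

When $R\ge d$, the lower limit on $\epsilon$ in (1.2) is optimal apart from the value of $c_0$. Indeed, Taylor expansion to degree $K=O(R+\log(1/\epsilon))$ gives $H(\epsilon)\le\binom{d+K}{d}\log(C/\epsilon)$. By (2.1), this is at most $1/\epsilon$ once $\epsilon\le e^{-C\Psi}$ with $C$ large.

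*Proof of Corollary 1.4.* We use the standard quantization argument; see [9]. After deleting nodes that have no nonzero incoming weight, at most $W$ remain. Values in layer $r$ are bounded by $(WB)^r$. By induction, rounding all weights towards zero to multiples of $\eta$ changes these values by at most $r\eta(WB)^r$.

Take $\eta=\epsilon/(4L(WB)^L)$. Each weight is specified by its target, its source and its value, so there are at most

$$\big(W(d+W+1)(2B/\eta+1)\big)^W\le\exp\big(CWL\log(dWB/\epsilon)\big)$$

rounded networks. They approximate $\mathcal B$ within $5\epsilon/4$, and hence the functions of Lemma 1.2 require distinct ones. Here $R=2\pi dM$, so (1.2) holds and $\Phi\asymp\Lambda\asymp d\log(dM)$. □

## 5. Proof of Theorem 1.5

A network with $U$ nodes depends on its input only through $U$ linear forms. We show that (1.4) already bounds the number of these forms from below.

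**Lemma 5.1.** *([5]) Let $T$ be an operator of norm at most $1$ from $\ell_1^N$ to a Hilbert space. For every integer $U\ge1$, there is a subspace of codimension less than $U$ on which*

$$\|Tz\|^2\le C\,\frac{\log(1+N/U)}U\,|z|_1^2.$$

The next lemma adapts the encoding argument of Larsen and Nelson [12]; see also Alon and Klartag [1].

**Lemma 5.2.** *Let $q$ be a sufficiently large integer, $k\ge1$, $m=kq$ and $N\ge kq^2/3$. There is $A\in\{0,1\}^{m\times N}$, with $k$ ones in each column, that is not entrywise within $1/10$ of any matrix of rank at most $r:=\lfloor(k\log q)/20\rfloor$.*

*Proof.* Represent the words of a code of length $k$ over $q$ letters by vectors in $\{0,1\}^m$, with a single one in each of $k$ groups. Draw the columns of $A$ independently and uniformly from these vectors.

Give $\mathbb R^m$ the norm with unit ball

$$\mathcal K:=\tfrac1{10}B_\infty^m+\tfrac{\sqrt k}{10}B_2^m.$$

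Every codeword has norm at most $10$. Two distinct codewords differ in at least $k$ coordinates. The sign vector of their difference on $k$ such coordinates defines a functional that equals $k$ on the difference and is at most $k/5$ on $\mathcal K$. Their distance is thus at least $5$.

It follows that a subspace of dimension at most $r$ lies within distance $1$ of at most $9^r$ codewords. Indeed, the corresponding points of the subspace have norm at most $11$ and mutual distances at least $3$, and we compare volumes.

Take a $(20\sqrt q)^{-1}$-net, of size at most $(60\sqrt q)^{mr}$, in the operator norm unit ball of $m\times r$ matrices. Suppose that $A$ has an approximant as in the statement. Its columns have the form $O\gamma$, where $O$ has $r$ orthonormal columns and $|\gamma|_2\le1.1\sqrt m$. Replacing $O$ by a nearest net point $O'$ moves each column by at most $\sqrt k/10$ in $\ell_2$. Hence all columns of $A$ lie in $\operatorname{range}(O')+\mathcal K$.

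Since $9^r\le q^{k/8}$, the probability that this happens for some $O'$ is at most

$$(60\sqrt q)^{mr}q^{-kN/8}\le\exp\Big(k^2q\log q\,\Big(\frac{\log(60\sqrt q)}{20}-\frac q{24}\Big)\Big)<1.\qquad\square$$

*Proof of Theorem 1.5.* The upper bound follows from Lemma 1.1 and the construction in Section 4, which does not use (1.2).

Fix a large constant $Q$. The quantity (1.4) is at most $cd$, so we may assume $d\ge Q$. Let $k$ be the largest odd integer not exceeding $\min\{d/Q,\ 10^{-6}R^2/\epsilon^2\}$, and put

$$q=\lfloor\sqrt{d/k}\rfloor,\qquad m=kq,\qquad N=\lfloor d/2\rfloor,\qquad U=\lfloor(k\log q)/40\rfloor.$$

Then $m+N\le d$, and $U$ has the order of (1.4). Take $A$ from Lemma 5.2.

Let $u$ be uniform in $\{\pm1\}^m$, and put $v_j:=\operatorname{sgn}\sum_iA_{ij}u_i$. By symmetry and Khintchine's inequality,

$$\mathbb Eu_iv_j=\alpha A_{ij},\qquad \alpha=\frac1k\mathbb E|u_1+\dots+u_k|\ge\frac1{2\sqrt k}.$$

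Define

$$F(y,z):=\mathbb E\sin(u\cdot y)\sin(v\cdot z),\qquad (y,z)\in\mathbb R^m\times\mathbb R^N.$$

This is a finite average of sinusoids with frequencies in the band. Choose $f\in\mathcal B$ within $\epsilon$ of $F$ on $D$.

Suppose that a network with at most $U$ nodes approximates $f$ within $\epsilon$. Apply Lemma 5.1 to $z\mapsto v\cdot z\in L_2$, and intersect the resulting subspace with the kernels of the network's linear forms. We obtain $Z\subset\mathbb R^N$, of codimension at most $2U$, such that for $z\in Z$ the network takes equal values at $(y,z)$ and $(y,0)$, and

$$\mathbb E(v\cdot z)^2\le C|z|_1^2/k.$$

Let $z\in Z$ satisfy $|z|_1=100\sqrt k\,\epsilon\le R/10$, and take $y=\frac\pi2\mathbf e_i$. Both $(y,z)$ and $(y,0)$ lie in $D$, and $F(y,0)=0$. Therefore

$$|\mathbb Eu_i\sin(v\cdot z)|=|F(y,z)|\le4\epsilon.$$

Using $|\sin t-t|\le t^2$, we get

$$\alpha|(Az)_i|\le4\epsilon+10^4C\epsilon^2\le5\epsilon$$

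for $\epsilon\le c_0$. By homogeneity, $|(Az)_i|\le|z|_1/10$ for all $z\in Z$.

By the Hahn–Banach theorem, every row of $A$ is within $1/10$ of $Z^\perp$ in $\ell_\infty$. Since $\dim Z^\perp\le2U\le\lfloor(k\log q)/20\rfloor$, this contradicts Lemma 5.2. □

## 6. Conclusions

We have determined the uniform metric entropy of bandlimited functions on the cube and on the $\ell_1$ ball, simultaneously in the dimension, the bandwidth and the accuracy, and have shown that deep ReLU networks attain it. Passing from the MSE sense to the $L_\infty$ sense multiplies the number of bits by at least a constant times $\Phi$. On the high-dimensional $\ell_1$ ball, it also changes the growth of the node count in the bandwidth from logarithmic to at least quadratic.

Two questions remain open. One is whether the factor $\log R$ in Theorem 1.5 is needed. The other is whether networks of polylogarithmic depth still need about $d^2/\epsilon^2$ weights when the weights are unrestricted real numbers.

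## References

1. N. Alon, B. Klartag, Optimal compression of approximate inner products and dimension reduction, *58th IEEE Symposium on Foundations of Computer Science*, 2017. arXiv:1610.00239
2. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE T. Inform. Theory*, **39** (1993), 930–945.
3. P. C. Bellec, Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation, *Bernoulli*, **25** (2019), 3016–3040.
4. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, *60th IEEE Symposium on Foundations of Computer Science*, 2019.
5. B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.*, **94** (1988), 479–504.
6. L. Chen, W. Liu, On the uniform approximation estimation of deep ReLU networks via frequency decomposition, *AIMS Math.*, **7** (2022), 19018–19025.
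7. L. Chen, C. Wu, A note on the expressive power of deep rectified linear unit networks in high-dimensional spaces, *Math. Methods Appl. Sci.*, **42** (2019), 3400–3404.
8. R. A. DeVore, V. N. Temlyakov, Nonlinear approximation by trigonometric sums, *J. Fourier Anal. Appl.*, **2** (1995), 29–48.
9. D. Elbrächter, D. Perekrestenko, P. Grohs, H. Bölcskei, Deep neural network approximation theory, *IEEE T. Inform. Theory*, **67** (2021), 2581–2623.
10. J. Elton, Sign-embeddings of $l_1^n$, *Trans. Amer. Math. Soc.*, **279** (1983), 113–124.
11. J. M. Klusowski, A. R. Barron, Minimax lower bounds for ridge combinations including neural nets, *IEEE International Symposium on Information Theory*, 2017.
12. K. G. Larsen, J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, *58th IEEE Symposium on Foundations of Computer Science*, 2017.
13. T. Mao, J. Xu, Do neural networks really beat the curse of dimensionality? A bit-complexity view, 2026. arXiv:2608.01357
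14. M. Moeller, S. Stasyuk, T. Ullrich, High-dimensional sparse trigonometric approximation in the uniform norm and consequences for sampling recovery, 2024. arXiv:2407.15965
15. H. Montanelli, H. Yang, Q. Du, Deep ReLU networks overcome the curse of dimensionality for bandlimited functions, 2019. arXiv:1903.00735
16. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire Anal. Fonct. (Polytechnique)*, 1981, 1–12.
17. M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.*, **61** (2008), 1025–1045.
18. N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A*, **13** (1972), 145–147.
19. B. K. Sriperumbudur, Z. Szabó, Optimal rates for random Fourier features, *Adv. Neural Inform. Proc. Syst.*, 2015. arXiv:1506.02155
20. M. Talagrand, *Upper and lower bounds for stochastic processes*, 2nd ed., Springer, 2021.
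21. M. Telgarsky, Representation benefits of deep feedforward networks, 2015. arXiv:1509.08101
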